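\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}

\begin{document}

\begin{center}
{\bf Homogeneous Cone Complementarity Problems without Degree Theory}

\vskip3mm
(Claude. Autonomous unpublished manuscript)
\end{center}

\begin{abstract}
Kong, Tun\c{c}el and Xiu used degree theory to prove that the homogeneous
cone complementarity problems (HCCPs) of a continuous $R_0$ function have
nonempty bounded solution sets whenever the function is order-$P_0$ or
$P_0$. We give a short proof of this theorem. We exhibit a continuous map
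with compact support whose fixed points solve the problem, and apply
Brouwer's theorem to it. The one identity that we need in a $T$-algebra
follows from the first-order condition at a minimum. We also show that the
theorem implies Brouwer's theorem, so that no weaker topological tool would
suffice.
\end{abstract}

\section{Introduction}

Let $K$ be a homogeneous cone in a finite-dimensional real inner product
space $\HH$, and let $K^\ast:=\{y\in\HH:\langle x,y\rangle\geq0,\ \forall
x\in K\}$. Given a continuous $F:\HH\to\HH$ and $q\in\HH$, the
\emph{homogeneous cone complementarity problem} HCCP$(F,q)$ asks for $x$ with
\begin{equation}\label{hccp}
x\in K,\qquad F(x)+q\in K^\ast,\qquad \langle x,F(x)+q\rangle=0.
\end{equation}
The choice $K=\R^n_+$ gives the \emph{nonlinear complementarity problem}
(NCP). Problems over the positive semidefinite cone $\mathbb S^n_+$, and over
all other symmetric cones, are also of this form.

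\vskip1.5mm
For NCP, the $P_0$ and $R_0$ properties together guarantee a solution for
every $q$; see Chen and Harker \cite{CH} and Facchinei and Pang \cite{FP} for
these notions. Gowda, Sznajder and Tao \cite{GST} carried $P$ properties over
to linear maps on Euclidean Jordan algebras, and Tao and Gowda \cite{TG}
proved the nonlinear existence theorem for symmetric cones. Kong, Tun\c{c}el
and Xiu \cite[Theorem 3.7]{KTX} extended it to homogeneous cones. Their proof,
which generalizes that of \cite{TG}, is the only one we know in this
generality. Its algebraic part factors both terms of the Moreau decomposition,
using triangular representations of $K$ and of $K^\ast$, and derives a list of
equivalent forms of complementarity. Its topological part computes a degree
through two homotopies, joined by a perturbation estimate on the boundary of a
suitable open set.

\vskip1.5mm
We simplify both parts. In the algebraic part, we observe that $x$ minimizes
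$\langle\cdot,y\rangle$ over $K$ when $(x,y)$ is a complementary pair, and we
differentiate. This needs neither the Moreau decomposition nor any description
of $K^\ast$ beyond its definition. In the topological part, we change $F+q$
outside a ball so that it becomes the identity near infinity and acquires no
new solutions. The associated projection map then has compact support, and
hence a fixed point. No degree, perturbation estimate or passage to a limit
enters this step.

\vskip1.5mm
Several ideas are borrowed. The bound obtained from $R_0$, the deformation of
$q$ to $-F(0)$, and the use of $P_0$ at the pair $(x,0)$ come from
\cite{TG,KTX}; we include the short proofs. Writing a complementarity problem
as a fixed point problem for a projection is classical \cite{Ea,FP}. Replacing
a homotopy parameter by a function of the point is the device behind
degree-free proofs of the Leray--Schauder principle, see \cite{Gr} and
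\cite[Chapter 11]{GiT}. Our differentiation is an instance of the fact that
the Lie algebra of the automorphism group of a cone yields bilinear relations
on complementary pairs, see Gowda and Tao \cite{GoT}.

\vskip1.5mm
Section 2 fixes the setting and proves two facts about complementary pairs.
Section 3 defines the $P_0$ and $R_0$ properties and proves the existence
theorem. Section 4, which is not needed for that proof, derives Brouwer's
theorem from it. Section 5 contains some remarks on the scope of the argument.

\section{Preliminaries}

Throughout, $I$ is the identity map of $\HH$, and
\[
x\perp_K y\quad\text{means}\quad x\in K,\ \ y\in K^\ast,\ \ \langle x,y\rangle=0.
\]
This relation is unchanged when $y$ is multiplied by a positive number.

\subsection{Homogeneous cones and $T$-algebras}

The hypotheses of the theorem are expressed in Vinberg's algebras \cite{Vin},
so we recall them in the notation of \cite{KTX}.

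\begin{Definition}\label{talg}
Let $\A=\bigoplus_{i,j=1}^r\A_{ij}$ be a finite-dimensional real algebra, not
necessarily associative, with $\A_{ij}\A_{jl}\subseteq\A_{il}$ and
$\A_{ij}\A_{kl}=0$ for $j\neq k$. Let $\ast$ be a linear map of $\A$ with
$a^{\ast\ast}=a$, $(ab)^\ast=b^\ast a^\ast$ and $\A_{ij}^\ast=\A_{ji}$. Write
$a_{ij}$ for the component of $a$ in $\A_{ij}$, and put
$\T:=\bigoplus_{i\leq j}\A_{ij}$. We call $\A$ a \emph{$T$-algebra} if, for
all $a,b,c\in\A$ and $t,u,w\in\T$:
\begin{itemize}
\item[I.] there are algebra isomorphisms $\rho_i:\A_{ii}\to\R$; we set
$e_i:=\rho_i^{-1}(1)$ and $\Tr(a):=\sum_i\rho_i(a_{ii})$;
\item[II.] $e_ia_{ij}=a_{ij}=a_{ij}e_j$;
\item[III.] $\Tr(ab)=\Tr(ba)$;
\item[IV.] $\Tr((ab)c)=\Tr(a(bc))$;
\item[V.] $\Tr(a^\ast a)>0$ if $a\neq0$;
\item[VI.] $t(uw)=(tu)w$;
\item[VII.] $t(uu^\ast)=(tu)u^\ast$.
\end{itemize}
\end{Definition}

The involution fixes each $\A_{ii}\cong\R$ pointwise, so $\Tr(a^\ast)=\Tr(a)$.
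Thus $\langle a,b\rangle:=\Tr(a^\ast b)$ is an inner product, and
$\langle a,e_i\rangle=\rho_i(a_{ii})$. Put
\begin{gather*}
\HH:=\{a\in\A:a^\ast=a\},\qquad
\T_+:=\{u\in\T:\rho_i(u_{ii})\geq0,\ \forall i\},\\
K:=\{uu^\ast:u\in\T_+\}.
\end{gather*}
By \cite{Vin} (see also \cite{Chua}), $K$ is a closed convex homogeneous cone
in $\HH$, and every pointed homogeneous cone is linearly isomorphic to one of
this form. As in \cite{KTX}, problem (\ref{hccp}) is posed with this $K$,
this $\HH$ and this inner product.

\begin{Proposition}\label{lower}
If $x\perp_K y$, then $(xy)_{lj}=0$ for all $l\geq j$. In particular,
$\langle xy,e_i\rangle=0$ for all $i$.
\end{Proposition}
\textbf{Proof.} Write $x=uu^\ast$ with $u\in\T_+$, and let $t\in\T$. The
$i$th diagonal component of $u_s:=u+s\,tu$ is $(1+s\rho_i(t_{ii}))u_{ii}$, so
$u_s\in\T_+$ for all real $s$ near $0$. By Axiom VII,
$u_su_s^\ast=x+s\,(tx+(tx)^\ast)+O(s^2)$. Since $y\in K^\ast$ and
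$\langle x,y\rangle=0$, Axioms III and IV give
\[
0\leq\langle u_su_s^\ast,y\rangle=2s\Tr((tx)y)+O(s^2)=2s\Tr(t(xy))+O(s^2).
\]
As $s$ may have either sign, $\Tr(t(xy))=0$. For $a:=(xy)_{lj}$ with
$l\geq j$, the choice $t=a^\ast\in\T$ gives $\Tr(a^\ast a)=0$, so $a=0$. \qed

\subsection{Metric Projection}

Let $\Pi_K(v)$ be the point of $K$ nearest to $v$. As for any closed convex
set, $\Pi_K$ is continuous, and $x=\Pi_K(v)$ exactly when $x\in K$ and
$\langle z-x,v-x\rangle\leq0$ for all $z\in K$. Following \cite{KTX}, put
\[
x\wedge_K y:=x-\Pi_K(x-y),\qquad x\vee_K y:=y+\Pi_K(x-y).
\]

\begin{Proposition}\label{proj}
We have $x\perp_K y$ if and only if $x=\Pi_K(x-y)$. In that case,
$x\wedge_K y=0$ and $x\vee_K y=x+y\in K+K^\ast$.
\end{Proposition}
\textbf{Proof.} The equation says that $x\in K$ and
$\langle z-x,y\rangle\geq0$ for all $z\in K$. This clearly holds if
$x\perp_K y$. Conversely, $z=0$ and $z=2x$ give $\langle x,y\rangle=0$, and
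then the inequality says that $y\in K^\ast$. The last assertion follows by
substitution. \qed

\section{$P_0$ and $R_0$ properties}

Fix a linear map $B:\HH\to\HH$ with $\langle x,B(x)\rangle>0$ for all
$x\neq0$. For $a\in\A$, let
\[
S(a):=\sum_{l\geq j}\bigl(a_{lj}+(a_{lj})^\ast\bigr)-\sum_{i=1}^r a_{ii}
\]
be the element of $\HH$ with the same lower triangular part as $a$. The
following notions are those of \cite[Definitions 3.1 and 3.2]{KTX}.

\begin{Definition}\label{props}
A continuous function $F:\HH\to\HH$ has

(i) the \emph{order-$P$ property} if $x=y$ whenever
\[
(x-y)\wedge_K(F(x)-F(y))\in-(K\cap K^\ast),\quad
(x-y)\vee_K(F(x)-F(y))\in K+K^\ast;
\]

(ii) the \emph{$P$ property} if $x=y$ whenever
\[
S\bigl((x-y)(F(x)-F(y))\bigr)\in-(K+K^\ast);
\]

(iii) the \emph{order-$P_0$} (resp., \emph{$P_0$}) \emph{property} if
$F+\varepsilon B$ has the order-$P$ (resp., $P$) property for every
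$\varepsilon>0$;

(iv) the \emph{$R_0$ property} if every sequence $\{x^{(k)}\}\subset\HH$ with
\begin{equation}\label{asym}
\|x^{(k)}\|\to\infty,\qquad
\frac{\dist(x^{(k)},K)}{\|x^{(k)}\|}\to0,\qquad
\frac{\dist(F(x^{(k)}),K^\ast)}{\|x^{(k)}\|}\to0
\end{equation}
satisfies
\[
\liminf_{k\to\infty}\frac{\max_i\langle x^{(k)}F(x^{(k)}),e_i\rangle}{\|x^{(k)}\|^2}>0.
\]
\end{Definition}

\noindent\textbf{Remark 3.1} In \cite{KTX}, $B$ must also satisfy
$\langle xB(x),e_i\rangle\geq0$ for all $x$ and $i$. We do not need this.

\vskip1.5mm
\noindent\textbf{Remark 3.2} In \cite{KTX}, the last two conditions of
(\ref{asym}) are written as $\liminf x^{(k)}/\|x^{(k)}\|\in K$ and
$\liminf F(x^{(k)})/\|x^{(k)}\|\in K^\ast$. We have spelled out these lower
limits of vectors so as to agree with the explicit form given there for
$\R^n_+$. We use (iv) only for sequences of solutions with bounded $q$, which
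are exactly the sequences to which it is applied in
\cite[Proposition 3.4]{KTX}.

\vskip1.5mm
Each hypothesis of the theorem is used just once, in the next proposition.

\begin{Proposition}\label{hyp}
Let $F:\HH\to\HH$ be continuous.

(a) If $F$ has the $R_0$ property, then for every $\delta\geq0$ there is
$R>0$ such that $x\perp_K(F(x)+p)$ and $\|p\|\leq\delta$ imply $\|x\|\leq R$.

(b) If $F$ has the order-$P_0$ or the $P_0$ property and $\varepsilon>0$, then
$x\perp_K(F(x)-F(0)+\varepsilon B(x))$ implies $x=0$.
\end{Proposition}
\textbf{Proof.} (a) Otherwise there are sequences with
$x^{(k)}\perp_K(F(x^{(k)})+p^{(k)})$, $\|p^{(k)}\|\leq\delta$ and
$\|x^{(k)}\|\to\infty$. Then (\ref{asym}) holds. But Proposition \ref{lower}
gives, for every $i$,
\[
\langle x^{(k)}F(x^{(k)}),e_i\rangle=-\langle x^{(k)}p^{(k)},e_i\rangle
=O(\|x^{(k)}\|),
\]
which contradicts the $R_0$ property.

(b) Put $y:=(F+\varepsilon B)(x)-(F+\varepsilon B)(0)$, so that $x\perp_K y$.
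By Propositions \ref{proj} and \ref{lower}, we have $x\wedge_K y=0$,
$x\vee_K y\in K+K^\ast$ and $S(xy)=0$. Hence either the order-$P$ or the $P$
property of $F+\varepsilon B$, applied to the pair $(x,0)$, gives $x=0$. \qed

The only topological result we use is Brouwer's theorem for a ball. Milnor
\cite{Mi} gives a proof by elementary calculus.

\begin{Lemma}\label{brouwer} (Brouwer) Every continuous map of a closed ball
of a finite-dimensional Euclidean space into itself has a fixed point.
\end{Lemma}

We can now prove the theorem of Kong, Tun\c{c}el and Xiu.

\begin{Theorem}\label{main}
Let $F:\HH\to\HH$ be continuous, with the $R_0$ property and with the
order-$P_0$ or the $P_0$ property. Then HCCP$(F,q)$ has a nonempty bounded
solution set for each $q\in\HH$.
\end{Theorem}
\textbf{Proof.} Take $R$ from Proposition \ref{hyp}(a) with
$\delta:=\max\{\|q\|,\|F(0)\|\}$. In particular, every solution has norm at
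most $R$. To find one, put
\[
g_0:=F+q,\qquad g_1:=F-F(0),\qquad g_2:=B,\qquad g_t:=I\quad(t\geq3),
\]
and interpolate linearly in $t$ on $[0,1]$, $[1,2]$ and $[2,3]$. For every
$t\geq0$,
\begin{equation}\label{bound}
x\perp_K g_t(x)\quad\Longrightarrow\quad\|x\|\leq R.
\end{equation}
Indeed, if $t\leq1$, then $g_t=F+p$ with $\|p\|\leq\delta$. If $1<t<2$, then
$g_t$ is a positive multiple of $F-F(0)+\frac{t-1}{2-t}B$, so $x=0$ by
Proposition \ref{hyp}(b). If $t\geq2$, then $g_t$ is a convex combination of
$B$ and $I$, so $\langle x,g_t(x)\rangle=0$ forces $x=0$.

Now define
\[
\tau(x):=\max\{\|x\|-R,\,0\},\qquad
\Psi(x):=\Pi_K\bigl(x-g_{\tau(x)}(x)\bigr).
\]
The map $\Psi:\HH\to\HH$ is continuous and vanishes for $\|x\|\geq R+3$. Its
range therefore lies in a closed ball, and Lemma \ref{brouwer}, applied to
that ball, gives a point $x=\Psi(x)$. By Proposition \ref{proj},
$x\perp_K g_{\tau(x)}(x)$. By (\ref{bound}), $\|x\|\leq R$. Hence $\tau(x)=0$,
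and $x\perp_K(F(x)+q)$. \qed

\section{Equivalence with Brouwer's Theorem}

Since $P_0$ is a kind of monotonicity, one might hope to dispense with
Brouwer's theorem too. We show that any proof of Theorem \ref{main} also
yields a proof of Lemma \ref{brouwer}. A converse in the same spirit, for
economic equilibria, is due to Uzawa \cite{Uz}.

\begin{Proposition}
Theorem \ref{main} for $K=\mathbb S^{n+1}_+$, $B=I$ and $q=0$ implies, by an
elementary argument, Brouwer's theorem in $\R^n$.
\end{Proposition}
\textbf{Proof.} Here $\A$ is the algebra of real square matrices of order
$n+1$, and $K=K^\ast$. Suppose that a continuous map $h$ of the closed unit
ball into itself has no fixed point. Following the ray from $h(w)$ through $w$
gives the usual continuous retraction $\sigma$ of the ball onto the unit
sphere. Extend it by $\sigma(w):=w/\|w\|$ outside the ball. Then
$m:=-\sigma$ maps $\R^n$ continuously into the sphere and has no fixed point.

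Fix $c\in\R^n$ with $\|c\|^2=2$. For $X\in\mathbb S^{n+1}$, put
$w:=(X_{21},\dots,X_{n+1,1})^{T}-c$ and
\[
a:=\begin{pmatrix}1\\ m(w)+c\end{pmatrix},\qquad
b:=\begin{pmatrix}1\\ m(w)-c\end{pmatrix},\qquad
N(X):=aa^{T}-bb^{T}.
\]
The map $N$ is continuous and bounded, and depends only on the first column of
$X$. The first column of $N(X)$ is the constant vector $a-b$. Since
$a^Tb=1+1-2=0$, Proposition \ref{proj} gives $\Pi_K(N(X))=aa^T$.

Let $F(X):=X-N(X)$. It has the $R_0$ property because
$\Tr(XF(X))=\|X\|^2+O(\|X\|)$. To check the $P_0$ property, let
$\varepsilon>0$, put
\[
D:=X-Y,\qquad E:=(1+\varepsilon)D-(N(X)-N(Y)),
\]
and suppose that $S(DE)\in-K$. Then $DE$ has nonpositive diagonal. As the
first column of $N(X)-N(Y)$ is zero,
$(DE)_{11}=(1+\varepsilon)\sum_iD_{i1}^2$. So $X$ and $Y$ have the same first
column, and $N(X)=N(Y)$. Now $0\geq\Tr(DE)=(1+\varepsilon)\|D\|^2$ gives
$X=Y$.

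By Theorem \ref{main}, HCCP$(F,0)$ has a solution $X$. By Proposition
\ref{proj}, $X=\Pi_K(N(X))=aa^T$. Comparing first columns gives $w=m(w)$, a
contradiction. \qed

\section{Final Remarks}

The whole proof of Theorem \ref{main} consists of Propositions \ref{lower},
\ref{proj} and \ref{hyp} and one application of Brouwer's theorem. The path
$g_t$ reaches $B$ before it moves on to $I$. In this way we avoid a step of
\cite[Lemma 3.6]{KTX}, where the order-$P$ or $P$ property is asserted for
$F+\varepsilon B+\lambda I$ with $\lambda\geq0$. That step is immediate for
$B=I$, but no argument is given there for other $B$. The method of exceptional
families \cite{Sm,IBK} leads to points with $x\perp_K(F(x)+q+\lambda x)$,
$\lambda>0$. Proposition \ref{hyp}(b) excludes these directly when $q=-F(0)$
and $B=I$; the map $\Psi$ handles all $q$ and $B$ at once.

\vskip2mm
Homogeneity enters only through Proposition \ref{lower}. The construction of
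$\Psi$ works for any closed convex cone and any continuous $F$ satisfying the
two conclusions of Proposition \ref{hyp}. Moreover, the order-$P_0$ or $P_0$
property is needed only at the pairs $(x,0)$ with $x\in K$.

\end{document}
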